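\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\N}[1]{\left\|#1\right\|}

\begin{document}
\title{A Short Proof of the Convergence of Anisotropic Consensus-Based Optimization in Mean-Field Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for Anisotropic CBO}
\institute{}
\maketitle

\begin{abstract}
Anisotropic consensus-based optimization (CBO) is a derivative-free particle method for nonconvex minimization. Fornasier, Klock and Riedl proved that its mean-field law approaches the global minimizer to any prescribed accuracy, at a rate that does not depend on the dimension. We give a short and self-contained proof of their theorem. The main difficulty, a lower bound for the mass near the minimizer, reduces to completing a square once the equation is tested with a product of cubed cosines. A single first-exit argument then shows that the consensus point never leaves a small fixed ball. Neither step needs a case analysis. As a by-product, for objectives such as the Rastrigin function, the weight parameter that suffices for accuracy $\varepsilon$ drops from order $\varepsilon^{-2}\log(1/\varepsilon)$ to order $\varepsilon^{-1}\log(1/\varepsilon)$.
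\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the task of locating the unique global minimizer
\[
v^*=\operatorname*{arg\,min}_{v\in\R^d}\CE(v)
\]
of a continuous function $\CE:\R^d\to\R$ from function values alone. Consensus-based optimization (CBO)~\cite{PTTM} approaches it with $N$ particles, which are attracted to a weighted mean of their positions and perturbed by noise. In the anisotropic version~\cite{CJLZ}, designed for large $d$, they solve
\[
dV^i_t=-\lambda\big(V^i_t-v_\alpha(\widehat\rho^N_t)\big)\,dt+\sigma\operatorname{diag}\big(V^i_t-v_\alpha(\widehat\rho^N_t)\big)\,dB^i_t .
\]
Here $\alpha,\lambda,\sigma>0$ are parameters, the $B^i$ are independent Brownian motions, and $\widehat\rho^N_t$ is the empirical measure. The consensus point of a measure $\varrho$ is
\[
v_\alpha(\varrho):=\frac{\int v\,\omega_\alpha(v)\,d\varrho(v)}{\int\omega_\alpha(v)\,d\varrho(v)},\qquad \omega_\alpha(v):=e^{-\alpha\CE(v)}.
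\]
The mean-field description of this system is the Fokker-Planck equation
\begin{equation}\label{eq:FP}
\partial_t\rho_t=\lambda\operatorname{div}\big((v-v_\alpha(\rho_t))\rho_t\big)+\frac{\sigma^2}{2}\sum_{k=1}^d\partial^2_{kk}\big((v-v_\alpha(\rho_t))_k^2\,\rho_t\big),
\end{equation}
and progress is measured by the energy functional
\[
\CV(\varrho):=\frac12\int\N{v-v^*}_2^2\,d\varrho(v)=\frac12W_2^2(\varrho,\delta_{v^*}).
\]

\subsubsection{Prior Arts.}
The first mean-field analyses~\cite{CCTT,CJLZ} treat smooth objectives and well-prepared initial data. Fornasier, Klock and Riedl lifted both restrictions, for isotropic noise in~\cite{FKRiso} and for anisotropic noise in~\cite[Theorem~2]{FKR}, see also~\cite[Theorem~3.6]{RiedlThesis}. They show that, if $v^*$ lies in the support of $\rho_0$ and $\alpha$ is large, then $\CV(\rho_t)$ decays exponentially down to a prescribed accuracy. Their theorem is an input to the convergence theory of the discrete algorithm~\cite{BRV1}, and it has been refined for separable objectives~\cite{BRV2}.

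Most of the work in~\cite{FKR} goes into a lower bound, uniform in $\alpha$, for the mass of $\rho_t$ near $v^*$. The equation is tested with a product of exponential mollifiers. For each coordinate, the support is cut into three regions, and each region is estimated separately. Later arguments proceed similarly, see~\cite[Section~3.3]{RiedlMemory} and~\cite[Proposition~C.2]{Chao}. For variants with isotropic noise, Fornasier and Sun~\cite{FS1} work with a radial polynomial test function. Huang and Kouhkouh~\cite[Lemma~3.3]{HK} estimate drift and diffusion jointly through a quadratic function, which is convex in a layer near the boundary of the support. Theirs is the closest precursor of our computation that we know of. For the isotropic equation there is also a route through regularity and positivity of densities~\cite{FS2}.

\subsubsection{Contribution.}
We prove \cite[Theorem~2]{FKR} in full, without using any result from the CBO literature. The strategy of combining the functional $\CV$, a quantitative Laplace principle and a mass bound from a product test function is due to~\cite{FKRiso,FKR}. We replace the two long parts of that argument.

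First, we test with $\prod_k\cos^3(a v_k)$ on a cube. Drift and diffusion then add up to a sum of squares and a bounded remainder throughout the cube, see~\eqref{eq:square}. This one identity takes the place of the regions and their separate estimates. Powers of cut-off functions are classical barriers for parabolic equations, and $\prod_k\cos(av_k)$ is the first Dirichlet eigenfunction of the cube, but we have not seen this choice made for CBO.

Second, we confine the consensus point to a ball of fixed radius on the whole time interval. In~\cite{FKR} the radius varies with $\CV(\rho_t)$, which leads to a stopping time with two conditions, a separate estimate at time zero and three final cases. Here one contradiction suffices.

\subsubsection{Organization.}
Section~\ref{sec:main} states the theorem and Section~\ref{sec:proof} proves it. Section~\ref{sec:example} evaluates the resulting threshold for $\alpha$ in an example, and Section~\ref{sec:conclusion} sums up.

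\subsubsection{Notation.}
We write $B_r^\infty(u):=\{v:\N{v-u}_\infty\le r\}$. The space $\CP_p(\R^d)$ of probability measures with finite $p$-th moment carries the Wasserstein distance $W_p$. In particular, $\CC([0,T],\CP_4(\R^d))\subset\CC([0,T],\CP_2(\R^d))$. We abbreviate
\[
\kappa:=2\lambda-\sigma^2\qquad\text{and}\qquad m_t:=v_\alpha(\rho_t).
\]

\section{Global Convergence in Mean-Field Law}\label{sec:main}

We fix the notion of solution and then state the result.

\subsection{Weak Solutions and Test Functions}

For $m\in\R^d$ and $\psi\in\CC^2(\R^d)$ let
\[
L_m\psi(v):=\sum_{k=1}^d\Big(-\lambda(v-m)_k\,\partial_k\psi(v)+\frac{\sigma^2}{2}(v-m)_k^2\,\partial^2_{kk}\psi(v)\Big).
\]

\begin{definition}
A curve $\rho\in\CC([0,T],\CP_2(\R^d))$ starting at $\rho_0$ is a weak solution of~\eqref{eq:FP} if, for every $\psi\in\CC_c^\infty(\R^d)$ and $t\in(0,T)$,
\begin{equation}\label{eq:weak}
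\frac{d}{dt}\int\psi\,d\rho_t=\int L_{m_t}\psi\,d\rho_t .
\end{equation}
\end{definition}

Along such a curve, $t\mapsto\int f\,d\rho_t$ is continuous for every continuous $f$ of at most quadratic growth~\cite[Definition~6.8 and Theorem~6.9]{Villani}. The following consequences are routine, compare~\cite[Remark~1]{FKR}. We include their proof for completeness.

\begin{lemma}\label{lem:test}
Let $\CE$ be continuous and bounded below, and let $\rho$ be a weak solution. Then $t\mapsto m_t$ is continuous, and \eqref{eq:weak} holds for every $\psi\in\CC^2(\R^d)$ with bounded Hessian.
\end{lemma}

\begin{proof}
The first claim holds because $\omega_\alpha$ is continuous, positive and bounded. The right-hand side of~\eqref{eq:weak} is then continuous in $t$ for every $\psi$ as in the statement, since $L_m\psi$ is a polynomial in $m$ whose coefficients are continuous and grow at most quadratically. Let $\psi_n:=\chi(\cdot/n)\,(\psi*\zeta_n)$, where $\chi\in\CC_c^\infty(\R^d)$ equals $1$ near $0$ and the $\zeta_n$ are standard mollifiers. Then $\psi_n\to\psi$ pointwise with two derivatives, and the Hessians of the $\psi_n$ are uniformly bounded. Hence $|\psi_n|+|L_{m_t}\psi_n|\le C(1+\N{v}_2^2)$ uniformly in $n$ and $t$. Dominated convergence carries the time-integrated form of~\eqref{eq:weak} from $\psi_n$ to $\psi$, and we differentiate. \qed
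\end{proof}

\subsection{Main Result}

The objectives are those of~\cite[Definition~2]{FKR}.

\begin{definition}[Assumptions]\label{def:assumptions}
The function $\CE\in\CC(\R^d)$ has the following properties.
\begin{itemize}
\item[A1] It attains its infimum $\underline{\CE}$ at a point $v^*$.
\item[A2] For some $\CE_\infty,R_0,\eta,\nu>0$, one has $\eta\N{v-v^*}_\infty\le(\CE(v)-\underline{\CE})^\nu$ on $B^\infty_{R_0}(v^*)$ and $\CE(v)-\underline{\CE}>\CE_\infty$ outside of $B^\infty_{R_0}(v^*)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $\CE$ satisfies Definition~\ref{def:assumptions}, and that $\rho_0\in\CP_2(\R^d)$ gives positive mass to every neighborhood of $v^*$. Let $\lambda,\sigma>0$ with $\kappa=2\lambda-\sigma^2>0$, let $\tau\in(0,1)$ and $\varepsilon\in(0,\CV(\rho_0))$, and set
\[
T^*:=\frac{1}{(1-\tau)\kappa}\log\frac{\CV(\rho_0)}{\varepsilon}.
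\]
There is $\alpha_0>0$, given in~\eqref{eq:alpha}, such that for all $\alpha>\alpha_0$ every weak solution $\rho\in\CC([0,T^*],\CP_2(\R^d))$ of~\eqref{eq:FP} starting at $\rho_0$ obeys
\begin{equation}\label{eq:decay}
\frac12W_2^2(\rho_t,\delta_{v^*})=\CV(\rho_t)\le\CV(\rho_0)\,e^{-(1-\tau)\kappa t}\qquad\text{for all }t\in[0,T^*].
\end{equation}
In particular $\CV(\rho_{T^*})\le\varepsilon$. The first time $T$ with $\CV(\rho_T)=\varepsilon$ lies in $\big[\frac{1-\tau}{1+\tau/2}T^*,T^*\big]$.
\end{theorem}

This contains \cite[Theorem~2]{FKR}, which assumes fourth moments and asserts~\eqref{eq:decay} up to time $T$. It also contains the localization of $T$ that is stated after that theorem. As there, the existence of a solution is a hypothesis.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Section~\ref{sub:sketch} fixes the constants and outlines the argument. Sections~\ref{sub:energy}--\ref{sub:mass} give one estimate each, and Section~\ref{sub:end} combines them. After a translation and the addition of a constant to $\CE$, we may assume $v^*=0$ and $\underline{\CE}=0$.

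\subsection{Setup and Proof Sketch}\label{sub:sketch}

Define a radius and an energy gap by
\[
\delta:=\frac{\tau\kappa}{8\lambda}\sqrt\varepsilon\le\sqrt\varepsilon,
\qquad
q:=\frac12\inf_{\N{v}_2\ge\delta/2}\CE(v).
\]
By A2 we have $2q\ge\min\{\CE_\infty,(\eta\delta/(2\sqrt d))^{1/\nu}\}>0$. Since $\CE$ is continuous, we can fix $r>0$ with $\CE\le q$ on $B_r^\infty(0)$. By the definition of $q$, every point of this cube satisfies $\N{v}_2<\delta/2$. With $a:=\pi/(2r)$ let
\[
\phi(v):=\begin{cases}\prod_{k=1}^d\cos^3(av_k),&\text{if }\N{v}_\infty<r,\\ 0,&\text{otherwise,}\end{cases}
\qquad\quad
\CM(\varrho):=\int\phi\,d\varrho .
\]
As $\cos^3$ and its first two derivatives vanish at $\pm\pi/2$, we have $\phi\in\CC^2_c(\R^d)$. Moreover $0\le\phi\le1$, and $\CM(\rho_0)>0$ by the assumption on $\rho_0$. None of these objects depends on $\alpha$.

While $\N{m_t}_2\le\delta$, the energy $\CV(\rho_t)$ obeys~\eqref{eq:decay} (Lemma~\ref{lem:energy}), and the mass $\CM(\rho_t)$ has a lower bound free of $\alpha$ (Proposition~\ref{prop:mass}). For large $\alpha$ these two facts force $\N{m_t}_2<\delta$ (Lemma~\ref{lem:laplace}), so $\N{m_t}_2$ can never reach $\delta$.

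Below, $\rho$ is a weak solution on $[0,T^*]$ for some $\alpha>0$, and $S\in[0,T^*]$.

\subsection{Evolution of the Energy Functional}\label{sub:energy}

We begin with a variant of \cite[Lemma~1]{FKR}.

\begin{lemma}\label{lem:energy}
If $\N{m_t}_2\le\delta$ for all $t\in[0,S)$, then
\begin{equation}\label{eq:energy}
\Big|\frac{d}{dt}\CV(\rho_t)+\kappa\CV(\rho_t)\Big|\le\frac{\tau\kappa}{4}\big(\CV(\rho_t)+\varepsilon\big)\qquad\text{for }t\in(0,S),
\end{equation}
and $\CV(\rho_t)\le g(t):=\CV(\rho_0)e^{-(1-\tau)\kappa t}$ for $t\in[0,S]$.
\end{lemma}

\begin{proof}
Write $\CV=\CV(\rho_t)$. By Lemma~\ref{lem:test} we may test with $\psi(v)=\frac12\N{v}_2^2$, for which
\[
L_m\psi+\kappa\psi=(\lambda-\sigma^2)\langle v,m\rangle+\frac{\sigma^2}{2}\N{m}_2^2 .
\]
Both $|\lambda-\sigma^2|$ and $\sigma^2/2$ are at most $\lambda$, and $\int\N{v}_2\,d\rho_t\le\sqrt{2\CV}$. Hence
\[
|\CV'+\kappa\CV|\le\lambda\delta\big(\sqrt{2\CV}+\delta\big)\le\frac{\tau\kappa}{8}\big(\sqrt{2\varepsilon\CV}+\varepsilon\big)\le\frac{\tau\kappa}{4}(\CV+\varepsilon).
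\]
Since $\varepsilon\le g$ on $[0,T^*]$, this gives $\CV'\le-\kappa\CV+\frac{\tau\kappa}{2}(\CV+g)$. Subtracting $g'=-\kappa g+\tau\kappa g$ yields $(\CV-g)'\le-(1-\tau/2)\kappa\,(\CV-g)$. As $\CV-g$ vanishes at $t=0$, it stays nonpositive. \qed
\end{proof}

\subsection{Quantitative Laplace Principle}\label{sub:laplace}

Next comes the special case of \cite[Proposition~1]{FKR} that we need.

\begin{lemma}\label{lem:laplace}
Every $\varrho\in\CP_2(\R^d)$ with $\CM(\varrho)>0$ satisfies
\[
\N{v_\alpha(\varrho)}_2\le\frac\delta2+e^{-\alpha q}\,\frac{\sqrt{2\CV(\varrho)}}{\CM(\varrho)} .
\]
\end{lemma}

\begin{proof}
By the choice of $q$ and $r$, we have on all of $\R^d$
\[
\N{v}_2\,\omega_\alpha(v)\le\frac\delta2\,\omega_\alpha(v)+e^{-2\alpha q}\N{v}_2
\qquad\text{and}\qquad
\omega_\alpha(v)\ge e^{-\alpha q}\phi(v).
\]
Integrate the first inequality and divide by $\int\omega_\alpha\,d\varrho$, which is at least $e^{-\alpha q}\CM(\varrho)$ by the second. \qed
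\end{proof}

\subsection{A Lower Bound for the Mass by Completing the Square}\label{sub:mass}

The following statement takes the place of \cite[Lemma~2 and Proposition~2]{FKR}.

\begin{proposition}\label{prop:mass}
If $\N{m_t}_2\le\delta$ for all $t\in[0,S)$, then
\[
\CM(\rho_S)\ge e^{-pS}\CM(\rho_0),\qquad\text{where}\quad p:=\frac{d\lambda^2}{\sigma^2}+\frac{9\sigma^2\delta^2}{r^2}.
\]
\end{proposition}

\begin{proof}
Let $t\in(0,S)$ and $\N{v}_\infty<r$. Put $y:=v-m_t$ and $s_k:=a\tan(av_k)$. Since $\partial_ks_k=a^2+s_k^2$, we have
\[
\partial_k\phi=-3s_k\,\phi,\qquad\partial^2_{kk}\phi=(6s_k^2-3a^2)\,\phi,
\]
and therefore
\begin{equation}\label{eq:square}
\frac{L_{m_t}\phi}{\phi}=3\sum_{k=1}^d\Big(\sigma y_ks_k+\frac{\lambda}{2\sigma}\Big)^2-\frac{3d\lambda^2}{4\sigma^2}-\frac32\sigma^2a^2\N{y}_2^2 .
\end{equation}
The right-hand side is at least $-p$, because $\N{y}_2\le3\delta/2$ and $27\pi^2/32<9$. Outside the open cube, $\phi$ and $L_{m_t}\phi$ vanish. Thus $L_{m_t}\phi\ge-p\phi$ on $\R^d$. Lemma~\ref{lem:test} gives $\frac{d}{dt}\CM(\rho_t)\ge-p\,\CM(\rho_t)$, so $e^{pt}\CM(\rho_t)$ is nondecreasing on $[0,S]$. \qed
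\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:end}

\begin{proof}[Theorem~\ref{thm:main}]
Let
\begin{equation}\label{eq:alpha}
\alpha>\alpha_0:=\frac1q\bigg(pT^*+\log\frac{2\sqrt{2\CV(\rho_0)}}{\delta\,\CM(\rho_0)}\bigg).
\end{equation}
Here $\alpha_0>0$, since $\delta^2\le\varepsilon<\CV(\rho_0)$ and $\CM(\rho_0)\le1$.

Suppose that $\N{m_t}_2\ge\delta$ for some $t\in[0,T^*]$. By continuity there is a first such time $S$, possibly $S=0$. Lemma~\ref{lem:energy} and Proposition~\ref{prop:mass} give $\CV(\rho_S)\le\CV(\rho_0)$ and $\CM(\rho_S)\ge e^{-pT^*}\CM(\rho_0)$. Lemma~\ref{lem:laplace} then yields the contradiction
\[
\N{m_S}_2\le\frac\delta2+e^{pT^*-\alpha q}\,\frac{\sqrt{2\CV(\rho_0)}}{\CM(\rho_0)}=\frac\delta2+\frac\delta2\,e^{-(\alpha-\alpha_0)q}<\delta .
\]
Hence $\N{m_t}_2<\delta$ on $[0,T^*]$, and Lemma~\ref{lem:energy} with $S=T^*$ proves~\eqref{eq:decay}.

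In particular, there is a first time $T\le T^*$ with $\CV(\rho_T)=\varepsilon$. On $(0,T)$ we have $\CV(\rho_t)>\varepsilon$, so \eqref{eq:energy} gives $\frac{d}{dt}\CV(\rho_t)\ge-(1+\tau/2)\kappa\CV(\rho_t)$. Thus $\varepsilon\ge\CV(\rho_0)e^{-(1+\tau/2)\kappa T}$, which means $T\ge\frac{1-\tau}{1+\tau/2}T^*$. \qed
\end{proof}

\begin{remark}
Assumption A2 was used only to see that $q>0$. It therefore suffices that $\CE-\underline{\CE}$ is bounded away from zero outside every neighborhood of $v^*$.
\end{remark}

\begin{remark}
The proof also covers the isotropic noise of~\cite{FKRiso}, where $\N{v-m}_2^2$ replaces $(v-m)_k^2$ in $L_m$ and $\kappa:=2\lambda-d\sigma^2>0$. In the proof of Lemma~\ref{lem:energy}, replace $\sigma^2$ by $d\sigma^2$. Since $\N{y}_2^2s_k^2\ge y_k^2s_k^2$, formula~\eqref{eq:square} holds with ``$\ge$'' once its last term is multiplied by $d$. The second summand of $p$ gains the same factor.
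\end{remark}

\section{An Example with Quadratic Growth}\label{sec:example}

The shorter proof can also give a smaller threshold $\alpha_0$. Suppose that
\[
c_1\N{v}_2^2\le\CE(v)\le c_2\N{v}_2^2\qquad\text{for all }v\in\R^d
\]
with $c_1,c_2>0$, and that $\rho_0$ has a density which is bounded away from zero near $v^*=0$. The Rastrigin function $\CE(v)=\sum_k\big(v_k^2+\frac52(1-\cos(2\pi v_k))\big)$ used in~\cite{FKR} qualifies with $c_1=1$ and $c_2=1+5\pi^2$.

Then $q\ge c_1\delta^2/8$, and we may take $r^2=c_1\delta^2/(8c_2d)$. The rate
\[
p=d\Big(\frac{\lambda^2}{\sigma^2}+72\,\sigma^2\,\frac{c_2}{c_1}\Big)
\]
does not depend on $\varepsilon$. Now let $\varepsilon\to0$ with all other data fixed. Since $\phi\ge2^{-3d/2}$ on $B^\infty_{r/2}(0)$, we have $\log(1/\CM(\rho_0))=O(\log(1/\varepsilon))$, and \eqref{eq:alpha} becomes
\[
\alpha_0=O\big(\varepsilon^{-1}\log(1/\varepsilon)\big).
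\]
In \cite[Section~3.5]{FKR}, the mass bound is applied with a bound of order $\sqrt{\CV(\rho_0)}$ for $\N{m_t}_2$, where ours is of order $\sqrt\varepsilon$. The corresponding rate $p$ is then of order $1/\varepsilon$. With the best exponent $\nu=1/2$, the threshold chosen there is of order $\varepsilon^{-2}\log(1/\varepsilon)$.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem of Fornasier, Klock and Riedl follows from testing the Fokker-Planck equation with the squared distance to the minimizer and with a product of cubed cosines. Identity~\eqref{eq:square} shows why the degeneracy of the noise does no harm. In each coordinate, drift and noise carry the same factor $(v-m_t)_k$, so the drift is absorbed into a square at a cost of order $\lambda^2/\sigma^2$, wherever the consensus point lies. As in~\cite{FKR}, the result concerns the mean-field equation, and it is the decay rate, not the threshold $\alpha_0$, that is independent of the dimension.

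\end{document}
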